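\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\begin{document}

\title{Military Inequality, Cliques, and the Stability of\\ Networks of Alliances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Jackson and Nei's model of military alliances without trade, when attackers must form a clique, strengths are additive, and the defensive advantage is a constant $\gamma$. We first extend their nonexistence theorem from equal to substantially unequal countries: if $\gamma\ge2$ and no country is more than $\gamma^2$ times as strong as another, then no nonempty network is war-stable, whatever the number of countries. We then show that this bound is best possible up to a constant factor. For every $\gamma\ge1$ there are worlds with two levels of strength that have a nonempty war-stable network, and the ratio of the levels can be kept below any number exceeding $4\gamma(\gamma+1)$. Finally, when defenders must also form a clique and strengths are equal, a nonempty war-stable network exists for some number of countries if and only if $\gamma\ge1$. The existence results disprove two conjectures of Jackson and Nei.
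\end{abstract}

\section{Introduction}

\begin{quote}
\ldots the weakest has strength enough to kill the strongest, either by secret machination, or by confederacy with others\ldots\ \emph{Thomas Hobbes, Leviathan, Chapter 13}
\end{quote}

An ally is both a source of protection and a possible recruit for an enemy. Whether military alliances alone can sustain peace depends on how these two roles balance. In this paper we examine how that balance is affected by inequality among countries and by the coordination that a war requires.

We work in the model of \citet{JN}. They call a network of alliances \emph{war-stable} if no country can be defeated, no new alliance would expose a country to defeat, and a country that gave up any one of its alliances could be defeated. Their central finding on war is that such networks are hard to come by. If one aggressor can lead any group of its allies into battle, then no nonempty network is war-stable, whatever the countries' strengths. The reason is that an indispensable defender can always be recruited through a single link.

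That reasoning is unavailable when the attackers must all be allied with each other, since recruiting a defender may then take many links. For this case Jackson and Nei prove that no nonempty network is war-stable when countries are equally strong and the defensive advantage $\gamma$ is at least one. For generic $\gamma$ they extend this to an unspecified neighborhood of equal strengths, which depends on the number of countries. They make two conjectures. The first is that the conclusion holds for all strengths when $\gamma\ge1$. The second is that, if defenders too must form a clique, nonexistence holds for $\gamma>4/3$.\footnote{We refer throughout to the June 2015 version, arXiv:1405.6400. The results are its Theorems 1, 2 and 4. The first conjecture is in the supplementary section on heterogeneous strengths, and the second is in the footnote following Theorem 2. The second necessarily concerns nonempty networks, as the empty network is stable among equals when $\gamma\ge2$.}

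We extend the theorem and settle both conjectures. Strengths are additive and $\gamma$ is constant throughout, and $\rho$ denotes the ratio of the largest strength to the smallest.
\begin{itemize}
\item With attacks by cliques, no nonempty network is war-stable if $\gamma\ge2$ and $\rho\le\gamma^2$, or if $\gamma\ge3$ and $\rho\le\gamma(\gamma+1)$. For $1<\gamma<2$, outside a discrete set of rational values, the same holds in a neighborhood of equal strengths. None of these bounds depends on the number of countries.
\item The first conjecture fails for every $\gamma\ge1$. Nonempty war-stable networks exist in suitable worlds with $\rho$ below any number exceeding $4\gamma(\gamma+1)$. Thus, as $\gamma$ grows, the inequality needed to sustain alliances is of order exactly $\gamma^2$.
\item The second conjecture fails for every $\gamma>4/3$, even among equally strong countries.
\end{itemize}

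The stability concept descends from the pairwise stability of \citet{JW}. Other approaches to alliances include coalition formation \citep{BSS}, signed networks \citep{Hiller}, and contests on a given network \citep{Konig}; see \citet{DGV} for a survey. \citet{JSS} study the existence of stable leaders in a network, which is a different notion of stability. We know of no previous progress on the two conjectures.

Our methods have two sources. \citet{Hajnal} showed that, for any nonempty family of maximum cliques, the sizes of the union and the intersection add up to at least twice the clique number; \citet{King} describes its use for cliques that are large relative to degrees. The last step in Jackson and Nei's equal-strength proof is an argument of the same kind. Our nonexistence proof adapts Hajnal's exchange step to weighted cliques that need not be maximum and need not consist of the target's allies. In the constructions we borrow two devices from Jackson and Nei's examples for $\gamma<1$: grids of overlapping cliques, and links between copies of a network that supply defenders without creating triangles.

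\section{The Model}

The definitions in this section are those of \citet{JN}, specialized to additive strengths and a constant defensive advantage.

\subsection{Countries and Networks}

The countries are $N=\{1,\dots,n\}$, with $n\ge3$. A network $g$ is a set of unordered pairs $ij$, called alliances or links. We write $g+ij$ and $g-ij$ for the results of adding and removing a link. The set of allies of $i$ at $g$ is $N_i$, and $N_i^+=N_i\cup\{i\}$. A \emph{clique} is a set of pairwise allied countries. It is convenient to call a set a \emph{near-clique} if at most one pair of its members is not allied.

\subsection{Military Strengths and Vulnerability}

Country $i$ has strength $M_i>0$. Let $M(C)=\sum_{i\in C}M_i$ and $\rho=\max_iM_i/\min_iM_i$. Attackers $C$ defeat defenders $C'$ when $M(C)>\gamma M(C')$, where $\gamma>0$.

Country $i$ is \emph{CN-vulnerable} if some clique $C$ with $i\notin C$ defeats $N_i^+\setminus C$. It is \emph{CC-vulnerable} if some clique $C$ with $i\notin C$ defeats every clique that contains $i$ and is disjoint from $C$. The first letter records that the attackers form a clique. The second records whether the defenders are the remaining neighbors or must form a clique.

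\subsection{War-Stable Networks}

Given either notion of vulnerability, $g$ is (CN- or CC-) \emph{war-stable} if:
\begin{itemize}
\item[\bf S1] there is no vulnerable country at $g$;
\item[\bf S2] there is no vulnerable country at $g+jk$, for any $jk\notin g$;
\item[\bf S3] for each $ij\in g$, each of $i$ and $j$ is vulnerable at $g-ij$.
\end{itemize}

Our benchmark is the following part of Jackson and Nei's Theorem 2. \emph{With equal strengths, no network is CN-war-stable if $1\le\gamma<2$, and the empty network is the only CN-war-stable network if $\gamma\ge2$.}

\section{Nonexistence of War-Stable Networks}

Our first result shows that large differences in strength do not rescue alliances. All proofs are in the appendix.

\begin{theorem}\label{non}
Suppose that $\gamma\ge2$ and $\rho\le\gamma^2$, or that $\gamma\ge3$ and $\rho\le\gamma(\gamma+1)$. Then for every $n\ge3$, no nonempty network is CN-war-stable. If in addition $\rho>\gamma-1$, then no network at all is CN-war-stable.
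\end{theorem}

For example, if $\gamma=3$, then no world in which the ratio of strengths is at most twelve has a nonempty stable network. If the ratio also exceeds two, then the empty network is unstable as well.

Here is the intuition for the quadratic bound. Suppose that a clique of $i$'s allies is almost able to defeat $i$, and that it contains a country $j$ of strength $H$. For $i$ to need its alliance with $j$, there must also be a threat that does not involve $j$. If other allies of $i$ take $j$'s place in the attack, they need a total strength of more than $H/(1+\gamma)$. Condition S2 raises this requirement by the strength of one country, since otherwise a substitute could link to $j$ and join the original attack. On the other hand, the substitutes defend $i$ against the original attack, so on average they can have strength at most $H/\gamma$. The difference
\[
\frac H\gamma-\frac H{1+\gamma}=\frac H{\gamma(\gamma+1)}
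\]
must therefore have room for one country. The proof must also handle substitutes that replace several countries at once, and substitutes that are not allies of $i$.

For smaller defensive advantages we have a weaker conclusion. It removes the dependence on $n$ from Jackson and Nei's robustness result.

\begin{proposition}\label{small}
Let $1<\gamma<2$, and suppose that $\gamma$ is not a ratio of positive integers with numerator at most $100/(\gamma-1)^2$. There is an $\varepsilon>0$, depending only on $\gamma$, such that no network is CN-war-stable whenever $n\ge3$ and $\rho\le1+\varepsilon$.
\end{proposition}

For each $\eta>0$, only finitely many values in $[1+\eta,2)$ are excluded.

\section{Existence of War-Stable Networks}

\subsection{Unequal Strengths}

The intuition above suggests that stability may become possible once $H/(\gamma(\gamma+1))$ has room for a few small countries. This is the case.

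\begin{theorem}\label{cn}
Let $\gamma\ge1$, and suppose that for some integer $b$,
\begin{equation}\label{window}
\gamma b<H\le(1+\gamma)(b-3)-\gamma .
\end{equation}
Then for infinitely many $n$ there are strengths $M_i\in\{1,H\}$ and a CN-war-stable network in which every country has an ally. Condition \eqref{window} can be met for every $H\ge5\gamma^2+4\gamma$, and for some $H$ below any number exceeding $4\gamma(\gamma+1)$.
\end{theorem}

When $\gamma=1$, for instance, strengths $1$ and $9$ suffice. Let $\rho^*(\gamma)$ be the infimum of $\rho$ over all worlds, of any size, that have a nonempty CN-war-stable network. Theorems \ref{non} and \ref{cn} give $\gamma^2\le\rho^*(\gamma)\le4\gamma(\gamma+1)$ for $\gamma\ge2$, and
\[
\gamma(\gamma+1)\ \le\ \rho^*(\gamma)\ \le\ 4\gamma(\gamma+1)\qquad\text{for }\gamma\ge3 .
\]

In the construction, great powers form large cliques, and each has a group of small countries that can replace it in an attack. The difficulty is to keep a substitute from profitably linking to the power that it replaces. We do this with further small countries, arranged in grids, so that admitting a substitute forces the attackers to use a smaller clique in two of the grids. Each great power is assigned its own \emph{pair} of grids. Few grids are then needed, and they add little to anyone's defense.

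\subsection{Defense by Cliques}

If defenders face the same coordination requirement as attackers, then no inequality is needed.

\begin{theorem}\label{cc}
Let all countries be equally strong. A nonempty CC-war-stable network exists for some $n$ if and only if $\gamma\ge1$. For each $\gamma\ge1$ there are such networks, in which every country has an ally, for infinitely many $n$.
\end{theorem}

Jackson and Nei report the cases $\gamma<1$ and $1\le\gamma\le4/3$. The range $\gamma>4/3$ is new, and our proof covers all cases. The idea is to give each country many defensive cliques. Each of the strongest nearby attacks draws members from all but one of those that are large enough to resist it. Every such clique is then the only adequate defense against some attack, and so its links are needed.

\section{Concluding Remarks}

When attacks require cliques, the instability of purely military alliances survives substantial inequality, but not arbitrary inequality. It also depends on how defenses are organized. In these versions of the model, trade is not logically necessary for a stable and nonempty network. This does not affect Jackson and Nei's theorem for attacks led by a single aggressor, which is the case that their data favor.

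Several questions remain open. We have not determined the leading constant in $\rho^*(\gamma)$. Nor do we know whether $\rho^*(\gamma)>1$ at $\gamma=1$ and at the values excluded from Proposition \ref{small}. Finally, our counterexamples use specially designed and very large worlds. It would be useful to know how few countries suffice.

\section{Appendix: Proofs}

Normalize the smallest strength to $1$, so that $1\le M_i\le\rho$. Let $\alpha=1/(1+\gamma)$ and $\beta=1-\alpha$. For $i\notin Q$, define
\[
T_i(Q)=M(Q\cap N_i)+\alpha M(Q\setminus N_i),\qquad L_i=\beta M(N_i^+).
\]
Rearranging shows that $Q$ defeats $N_i^+\setminus Q$ exactly when $T_i(Q)>L_i$.

\begin{claim}\label{AB}
A network is CN-war-stable if and only if:
\begin{itemize}
\item[(A)] $T_i(Q)\le L_i$ for every $i$ and every near-clique $Q$ with $i\notin Q$; and
\item[(B)] for every ordered pair $(i,j)$ of allies there is a clique $C$, containing neither of them, with $T_i(C)>L_i-\beta M_j$.
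\end{itemize}
We call such a $C$ a \emph{witness} for $(i,j)$. In a CN-war-stable network, it contains at least two countries that are not allies of $j$.
\end{claim}

\begin{proof}[\bf Proof of Claim \ref{AB}]
A near-clique not containing $i$ is a clique, or becomes one when a link not involving $i$ is added. So S1 and S2 imply (A). Conversely, a clique of $g$ or $g+jk$ is a near-clique of $g$, and adding a link removes no allies. So (A) implies S1 and S2.

Given S1, a clique that defeats $i$ at $g-ij$ cannot contain $j$, as it would face the same defenders at $g$. For a clique containing neither $i$ nor $j$, winning at $g-ij$ is the inequality in (B). Finally, if $j$ had at most one non-ally in a witness $C$, then $C\cup\{j\}$ would be a near-clique with $T_i(C\cup\{j\})=T_i(C)+M_j>L_i$.
\end{proof}

\subsection{Nonexistence}

Suppose that $\gamma>1$ and that $g$ is nonempty and CN-war-stable. Let $\omega$ be the greatest strength of a clique with at least two members, and let $\Lambda=(1+1/\gamma)\omega$. Say that $J$ is \emph{central} in $R$ if $J\subset R$ and each member of $J$ is allied with every other member of $R$.

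\begin{claim}\label{central}
Let $J$ be central in $R$, $i\in J$, and $j\in R\setminus\{i\}$. If some witness for $(i,j)$ is disjoint from $J$, which is automatic when $J=\{i\}$, then
\[
M(R)+M(J)-M_j<\Lambda .
\]
\end{claim}

\begin{proof}[\bf Proof of Claim \ref{central}]
Let $C$ be that witness. It has at least two members, so $M(C)\le\omega$. The clique $(C\cap R)\cup J$ also has strength at most $\omega$ (if it is a singleton, it lies in the clique $\{i,j\}$). At $g-ij$ the defenders of $i$ include $R\setminus(C\cup\{j\})$. Hence
\[
\omega\ge M(C)>\gamma\bigl(M(R)-(\omega-M(J))-M_j\bigr).\qedhere
\]
\end{proof}

Both nonexistence results use the following procedure. Fix $\theta\in[1/\gamma,1)$ and put $\kappa=\theta-1/\gamma$. Call a pair $(J,U)$ \emph{large} if $|J|\ge2$, $J$ is central in $U$, and
\[
M(U)+\theta M(J)\ge(1+\theta)\omega=\Lambda+\kappa\omega .
\]
A clique $K$ attaining $\omega$ gives a large pair $(K,K)$. Choose a large pair $(J_0,U_0)$ with $|J_0|$ as small as possible, and let $i$ be a strongest member of $J_0$.

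Start from $(I,U)=(J_0\setminus\{i\},U_0)$. Let $j$ be a weakest member of $I$, and let $C$ be a witness for $(i,j)$. If $C\cap I=\emptyset$, stop. Otherwise take a \emph{step}: replace $(I,U)$ by $(I\cap C,U\cup C)$, and repeat. The set $I$ remains nonempty, contained in $N_i$, and central in $U$. It loses $j$ at each step, so the procedure stops.

For a step taken from $(I,U)$, write
\[
A=I\setminus C,\quad B=C\setminus U,\quad p=M(B\cap N_i),\quad y=M(B\setminus N_i),\quad \delta=p-\theta M(A).
\]

\begin{claim}\label{step}
At each step, $|B|\ge2$ and
\begin{equation}\label{s1}
p+\alpha y>M(A)-\beta M_j .
\end{equation}
If $A=\{j\}$, then for every $v\in B$,
\begin{equation}\label{s2}
p+\alpha y>\alpha M_j+T_i(\{v\}).
\end{equation}
\end{claim}

\begin{proof}[\bf Proof of Claim \ref{step}]
Since $I$ is central in $U$, the non-allies of $j$ in $C$ lie in $B$, and so $|B|\ge2$. For the same reason $Q=(C\cap U)\cup A$ is a clique. It does not contain $i$, and $T_i(C)-T_i(Q)=p+\alpha y-M(A)$. Now \eqref{s1} follows from $T_i(C)>L_i-\beta M_j$ and $T_i(Q)\le L_i$. If $A=\{j\}$, then the only link that can be missing from $Q\cup\{v\}$ is $jv$. So (A) gives $T_i(Q)+T_i(\{v\})\le L_i$, which yields \eqref{s2}.
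\end{proof}

\begin{claim}\label{end}
Let $I,U,j$ have their values when the procedure stops. Let $S=M(I)+M_i$, let $\mu$ be the smallest strength in $U$, and let $\Delta$ and $Y$ be the sums of $\delta$ and $y$ over all steps. Then
\begin{align}
\Delta&<M_j-(1-\theta)S-\kappa\omega,\label{e1}\\
\Delta+Y&<\theta M_i &&\text{if }|I|\ge2,\label{e2}\\
\Delta+Y&<\theta S-M_j+\mu &&\text{if }I=\{j\}\text{ and }Y>0.\label{e3}
\end{align}
\end{claim}

\begin{proof}[\bf Proof of Claim \ref{end}]
Let $R=U\cap N_i^+$. Since $U_0\subset N_i^+$, we have $M(U)=M(R)+Y$ and
\begin{equation}\label{acc}
M(R)+\theta S=M(U_0)+\theta M(J_0)+\Delta\ge\Lambda+\kappa\omega+\Delta .
\end{equation}
The set $I\cup\{i\}$ is central in $R$, and the last witness is disjoint from it. Claim \ref{central} gives $M(R)+S-M_j<\Lambda$, which with \eqref{acc} is \eqref{e1}.

If $|I|\ge2$, then $(I,U)$ is not large, because $|I|<|J_0|$. Thus $M(R)+Y+\theta(S-M_i)<\Lambda+\kappa\omega$, and \eqref{e2} follows.

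If $I=\{j\}$ and $Y>0$, then a step was taken, and the first step removed from $I$ a country no stronger than $j$. So some member of $U\setminus\{j\}$ has strength $\mu$. As $\{j\}$ is central in $U$, Claim \ref{central} gives $M(U)+M_j-\mu<\Lambda$. With \eqref{acc}, this implies \eqref{e3}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{non}]
Suppose that a nonempty stable network exists, and run the procedure with $\theta=1/\gamma$, so that $\kappa=0$. Under either hypothesis, $\gamma\ge2$ and $\rho\le\gamma(\gamma+1)$. We first show that at every step:
\begin{itemize}
\item[(i)] $\delta+y/\gamma\ge0$;
\item[(ii)] if $\rho\le\gamma^2$, then $2\delta+y\ge0$, and $2\delta+y\ge\mu$ whenever $y>0$.
\end{itemize}
If $|A|\ge2$, then $M(A)\ge2M_j$, and \eqref{s1} gives
\[
\delta+\alpha y>(2-2/\gamma-\beta)M_j\ge\alpha\mu .
\]
If $A=\{j\}$ and $B$ contains an ally $v$ of $i$, then \eqref{s2} and $M_j\le\rho\mu$ give
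\[
\delta+\alpha y>M_v-\frac{M_j}{\gamma(\gamma+1)}\ge\mu\Bigl(1-\frac{\rho}{\gamma(\gamma+1)}\Bigr).
\]
The last expression is nonnegative, and is at least $\alpha\mu$ if $\rho\le\gamma^2$. In both cases (i) holds because $\alpha<1/\gamma$. For (ii), note that $2\delta+y\ge2\alpha\mu+(1-2\alpha)y$, and that $y>0$ implies $y\ge\mu$.

In the remaining case, $A=\{j\}$ and $p=0$. Then $\delta=-M_j/\gamma$, and \eqref{s2} gives $y>M_j+\mu$. Again (i) and (ii) hold.

Now use the notation of Claim \ref{end}. By the choice of $i$ we have $S\ge2M_j$, so \eqref{e1} gives
\begin{equation}\label{neg}
-\Delta>(1-1/\gamma)S-M_j\ge S/2-M_j\ge0 .
\end{equation}
By (i), $Y\ge-\gamma\Delta>0$, and hence $\Delta+Y\ge(\gamma-1)(-\Delta)$.

If $|I|\ge2$, then $S\ge M_i+2M_j$, so $\Delta+Y>M_i/2\ge M_i/\gamma$. This contradicts \eqref{e2}. Therefore $I=\{j\}$, and \eqref{e3} applies.

If $\gamma\ge3$, then \eqref{neg} gives $-\Delta>S/6$, so $\Delta+Y>S/3\ge S/\gamma$. Since $\mu\le M_j$, this contradicts \eqref{e3}. If $\rho\le\gamma^2$, then adding \eqref{e1} and \eqref{e3} gives
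\[
2\Delta+Y<\mu-(1-2/\gamma)S\le\mu ,
\]
whereas (ii) and $Y>0$ give $2\Delta+Y\ge\mu$. So no nonempty network is stable under either hypothesis.

Finally, let $\rho>\gamma-1$. At the empty network, a strongest country can link with a third country and defeat a weakest one, since $\rho+1>\gamma$. This violates S2.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{small}]
The empty network violates S2, as any two other countries defeat a weakest one. Suppose that $g$ is nonempty and stable. Run the procedure with $\theta=(\gamma+1)/(2\gamma)$, so that $\kappa=1-\theta=(\gamma-1)/(2\gamma)<1/4$. Assume that $\rho\le1+\kappa/2$. We check that $p+\theta y\ge\theta M(A)$ at each step.
\begin{itemize}
\item If $|A|=1$, then $p+\theta y\ge\theta M(B)\ge2\theta\ge\theta M(A)$.
\item If $|A|\ge2$ and $y>0$, then $y\ge1$. As $\theta-\alpha=\beta-\kappa>0$, \eqref{s1} gives $p+\theta y>M(A)-\beta(\rho-1)-\kappa\ge M(A)-2\kappa\ge\theta M(A)$.
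\item If $y=0$ and $|B|\ge|A|$, then $p\ge M(A)/\rho\ge\theta M(A)$.
\item If $y=0$ and $|B|<|A|$, then \eqref{s1} gives $(|A|-1)\rho\ge p>|A|-1+\alpha$. So $\kappa|A|>2\alpha>\beta$, and $\kappa M(A)>\beta M_j$. By \eqref{s1} again, $p>\theta M(A)$.
\end{itemize}
Thus $\Delta+\theta Y\ge0$. If $\omega\ge6/\kappa^2$, then \eqref{e1} gives $-\Delta>6/\kappa-2>4/\kappa$. Hence $Y>0$ and $\Delta+Y\ge(1/\theta-1)(-\Delta)>4$. This contradicts whichever of \eqref{e2} and \eqref{e3} applies, since its right side is at most $2\rho<4$. So $\omega<6/\kappa^2$, and every near-clique has at most $\omega+1<100/(\gamma-1)^2$ members.

The fractions $a/a'$ of positive integers with $a\le100/(\gamma-1)^2$ accumulate only at $0$, and none equals $\gamma$. Choose $\varepsilon\in(0,\kappa/2]$ so that none lies in $[\gamma/(1+\varepsilon),\gamma(1+\varepsilon)]$, and let $\rho\le1+\varepsilon$. In each war considered in S1--S3, the attackers $C$ form a near-clique of $g$, and $M(C)/M(C')$ is within a factor $\rho$ of $|C|/|C'|$. The war therefore has the same outcome as it would with equal strengths. Then $g$ is CN-war-stable with equal strengths, contrary to the theorem of Jackson and Nei stated in Section 2.
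\end{proof}

\subsection{Existence with Unequal Strengths}

Assume \eqref{window}. It implies that
\begin{equation}\label{par}
b>4\gamma+3,\qquad H>b\ge8,\qquad \alpha H+\beta\le b-3,\qquad \alpha(b-2)\ge2 .
\end{equation}
We first build a \emph{block}, and later join copies of it.

A \emph{grid} has vertex set $\mathbb Z_b\times\mathbb Z_b\times\mathbb Z_{b-1}$, with two vertices linked when they differ in exactly one coordinate. The \emph{color} of $(x_1,x_2,x_3)$ is $x_1+x_2\in\mathbb Z_b$. Varying the first or second coordinate gives a \emph{long line}, which has one vertex of each color. Varying the third gives a \emph{short line}, which has $b-1$ vertices of one color. Each vertex is on two long lines and one short line, and has at most one ally on any other line.

Every clique of a grid lies in a line. Two unlinked vertices have at most two common allies, and these are unlinked. So a near-clique of a grid lies in a line or has at most three members. In particular, it has at most $b-1$ members unless it is a long line.

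The block contains grids $F_1,\dots,F_\ell$. For each of the $m=\binom\ell2$ pairs $e\subset\{1,\dots,\ell\}$, it also contains a \emph{great power} $h_e$ and a set $B_e=\{(e,r):r\in\mathbb Z_b\}$. Great powers have strength $H$, and all other countries have strength $1$. Links inside each grid are as above. All other pairs of countries are linked, with two exceptions:
\begin{itemize}
\item $h_e$ is not linked to the members of $B_e$;
\item $(e,r)$ is not linked to the vertices of color $r$ in the two grids $F_s$ with $s\in e$.
\end{itemize}
Let $\Omega=mH+\ell b$, and set
\[
\tau_i=\begin{cases}
\Omega-1&\text{if $i$ is in a grid},\\
\Omega-H-2+\alpha(b-1)&\text{if $i$ is a great power},\\
\Omega-H+b-4&\text{if $i$ is in some $B_e$}.
\end{cases}
\]

\begin{claim}\label{upper}
If $Q$ is a near-clique of the block and $i\notin Q$, then $T_i(Q)\le\tau_i$.
\end{claim}

\begin{proof}[\bf Proof of Claim \ref{upper}]
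Each grid contributes at most $b$ to $M(Q)$. Each set $B_f\cup\{h_f\}$ contributes at most $H$, unless $Q$ contains $h_f$ and exactly one $(f,r)$. In that case it contributes $H+1$, and we call $f$ \emph{exceptional}. This uses up the one missing link allowed in $Q$. So at most one $f$ is exceptional, and each of its two grids contributes at most $b-1$, since color $r$ is unavailable there.

Let $i\in F_s$. Then $T_i(Q\cap F_s)\le b-1$, because a long line avoiding $i$ contributes at most $1+\alpha(b-1)$. The extra unit from an exceptional $f$ is offset in a grid indexed by $f\setminus\{s\}$. Hence $T_i(Q)\le\Omega-1$.

Now let $i\in B_e\cup\{h_e\}$. Let $F$ be the union of the two grids indexed by $e$, and let $X=F\cup B_e\cup\{h_e\}$. An exceptional $f\ne e$ is offset in a grid indexed by $f\setminus e$, so
\[
T_i(Q\setminus X)\le\Omega-H-2b .
\]
Write $T=T_i(Q\cap X)$ and $k=|Q\cap B_e|$. If $k\ge2$, then $Q$ contains no long line of $F$, as two links would be missing. In that case $|Q\cap F|\le2b-2$.

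For $i=h_e$ we need $T\le2b-2+\alpha(b-1)$. If $k\le1$, then $T\le2b+\alpha$, which suffices by \eqref{par}. If $2\le k\le b-1$, the bound is immediate. If $k=b$, then each member of $Q\cap F$ has a non-ally in $Q\cap B_e$, so $|Q\cap F|\le1$ and $T\le1+\alpha b$.

For $i=(e,c)$ we need $T\le3b-4$. First suppose that $h_e\notin Q$. If $k\le1$, then $T\le2b+1$. If $2\le k\le b-2$, then $T\le(2b-2)+(b-2)$. If $k=b-1$, then all but at most one of the members of $Q\cap F$ have color $c$, and so are not allies of $i$. Then $T\le(b-1)+1+2\alpha b\le2b$.

Finally, suppose that $h_e\in Q$, so that $k\le1$. If $k=1$, then $e$ is exceptional and $T\le\alpha H+2b-1$. If $k=0$, then each grid of $F$ contributes at most $b-1+\alpha$ to $T$, since a long line contains color $c$. Again $T\le\alpha H+2b-1$. By \eqref{par}, this is at most $3b-4$.
\end{proof}

\begin{claim}\label{lower}
Let $j$ be an ally of $i$ in the block. There is a clique $C$ of the block, containing neither $i$ nor $j$, such that $T_i(C)=\tau_i$ if $M_j=1$, and $T_i(C)\ge\tau_i-H+b-3$ if $M_j=H$.
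\end{claim}

\begin{proof}[\bf Proof of Claim \ref{lower}]
For a set $E$ of pairs and a color $r$, form a clique $K(E,r)$ as follows. Take $h_f$ for $f\notin E$, and $B_f\setminus\{(f,r)\}$ for $f\in E$. Add any short line of color $r$ from each grid whose index belongs to a pair in $E$, and any long line from each other grid. We use $C=K(E,r)\setminus\{i\}$, with the following choices.
\begin{itemize}
\item If $i$ is in a grid, let $E=\emptyset$, let $r$ be the color of $i$, and use a line through $i$ in its grid.
\item If $i=h_e$, let $E=\{e\}$, with any $r$.
\item If $i=(e,c)$, let $E=\{e\}$, with any $r\ne c$.
\end{itemize}
In each case $T_i(C)=\tau_i$. An ally $j$ in a grid is avoided by the choice of lines; in the first case we use the fact that $i$ is on two long lines. An ally $j\in B_f$ can belong to $C$ only in the third case with $f=e$, and is then avoided by the choice of $r$.

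If $j=h_f$, add $f$ to $E$. In the first case, continue to use a line through $i$, which is possible since $r$ is its color. This removes $h_f$, adds $b-1$ allies of $i$, and shortens at most two lines, all of whose members in $C$ are allies of $i$. So $T_i$ changes by at least $-H+(b-1)-2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{cn}]
The block has total strength $V=m(H+b)+\ell b^2(b-1)$, and $\tau_i\ge(m-1)H$ for all $i$. Let $W_i\le V$ be the strength of $i$ together with its allies in the block, and let $D_i=\tau_i/\beta-W_i$. As $\ell\to\infty$,
\[
D_i\ge(m-1)H(1+1/\gamma)-V=m(H/\gamma-b)-O(\ell).
\]
We have $H/\gamma>b$ and $\alpha(H+b)<H$. So for all large $\ell$ and all $i$,
\begin{equation}\label{big}
D_i\ge H(H+1)\qquad\text{and}\qquad\tau_i\ge\alpha V+3H .
\end{equation}

We now give each $i$ outside allies of total strength in $[D_i,D_i+1)$. To do so, define a multigraph of \emph{ties} on the block. A tie between two countries credits each with the other's strength, and a loop credits a country once with its own strength. Give $i=h_e$ exactly $\lfloor D_i/H\rfloor$ loops, and then just enough ties to $(e,0)$ to bring its credit into $[D_i,D_i+1)$. Fewer than $H+1$ such ties are needed, so by \eqref{big} no country $i$ of strength $1$ has yet exceeded $D_i$. Bring the credit of each of those countries into $[D_i,D_i+1)$ with loops.

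Let $\mathcal T$ be the set of ties, and take one copy of the block for each $z\in\mathbb Z_2^{\mathcal T}$. For each tie $t$ with ends $v,v'$ (possibly equal) and each $z$, link $v$ in copy $z$ to $v'$ in copy $z+\mathbf e_t$, where $\mathbf e_t$ is the unit vector. In the resulting network,
\begin{equation}\label{tight}
\tau_i\le L_i<\tau_i+\beta\qquad\text{for all }i.
\end{equation}

We check (A). A country has at most one ally in any other copy, and linked copies are adjacent in a hypercube. So no link between copies is in a triangle. A near-clique with at least four members is connected and has every link in a triangle, and therefore lies in one copy. If this is the copy of $i$, then Claim \ref{upper} applies. If it is another copy, then $T_i(Q)\le H+\alpha V$. A set with at most three members has $T_i(Q)\le3H$. By \eqref{big} and \eqref{tight}, (A) holds in every case.

We check (B). If the ally $j$ has strength $1$ or lies in another copy, then Claim \ref{lower} provides a clique avoiding $i$ and $j$ with $T_i(C)=\tau_i$. Thus $T_i(C)+\beta M_j\ge\tau_i+\beta>L_i$. If $j$ is a great power in the copy of $i$, then Claim \ref{lower} and \eqref{par} give
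\[
T_i(C)+\beta H\ge\tau_i+b-3-\alpha H\ge\tau_i+\beta>L_i .
\]
So the network is CN-war-stable, and increasing $\ell$ gives infinitely many $n$.

It remains to locate $H$. For $b=\lfloor4\gamma\rfloor+4$ the interval in \eqref{window} is nonempty, and its lower end is at most $4\gamma(\gamma+1)$. For given $H$, \eqref{window} says that $b\in[\alpha H+3+\beta,H/\gamma)$. This interval has length at least $1$ when $H\ge5\gamma^2+4\gamma$.
\end{proof}

\subsection{Existence with Defense by Cliques}

All strengths now equal $1$. As in Claim \ref{AB}, S1 and S2 hold if the following does:
\begin{itemize}
\item[(A$'$)] for every $i$ and every near-clique $Q$ with $i\notin Q$, some clique containing $i$ and disjoint from $Q$ has at least $|Q|/\gamma$ members.
\end{itemize}

We prepare the construction for $\gamma>1$. Choose a prime $q\ge4\gamma+1$, and put $k=q^2+q$, $c=k+2$ and $a=(q+1)c$. The projective plane of order $q$ has $k+1$ points and $k+1$ lines. Each line has $q+1$ points, two points lie on exactly one line, and two lines share exactly one point.

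For an integer $b\in[a+3,2a]$, define a graph $P(b)$. It has a set $A_p$ of $c$ vertices for each point $p$, and a clique $B_\lambda$ of $b$ vertices for each line $\lambda$. The union of the sets $A_p$ is a clique. All of $B_\lambda$ is linked to all of $A_p$ when $p\notin\lambda$. There are no other links. Let
\[
K_\lambda=B_\lambda\cup\bigcup_{p\notin\lambda}A_p ,
\]
which is a clique of size $q^2c+b$. A \emph{$\lambda$-division} is an ordered partition of the vertices outside $K_\lambda$ into $k$ cliques, called cells, each of which meets at least four of the sets $A_p$.

\begin{claim}\label{plane}
In $P(b)$:
\begin{itemize}
\item[(i)] a near-clique has at most $q^2c+b$ members, with equality only for the sets $K_\lambda$;
\item[(ii)] a clique disjoint from some $K_\lambda$ has at most $3a$ members;
\item[(iii)] every line $\lambda$ has a $\lambda$-division, and any vertex or linked pair lies in the first cell of a $\lambda$-division for some $\lambda$.
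\end{itemize}
\end{claim}

\begin{proof}[\bf Proof of Claim \ref{plane}]
A near-clique with two members of $B_\lambda$ lies in $K_\lambda$. A near-clique with at most one member of each $B_\lambda$ has at most two such members in all. Its size is then at most $(k+1)c+2=q^2c+a+2<q^2c+b$. This proves (i). A clique disjoint from $K_\lambda$ has at most $a$ members in the sets $A_p$ and meets at most one $B_\nu$, which proves (ii).

For (iii), fix $\lambda$ and make one cell for each line $\nu\ne\lambda$. It contains $B_\nu$, and \emph{may receive} vertices of $A_p$ for the $q$ points $p\in\lambda\setminus\nu$. For each $p\in\lambda$, distribute $A_p$ among the cells that may receive its vertices, giving each at least one. The result is a $\lambda$-division. Since $c=k+2$, we can do this after placing any two vertices in a cell that may receive them, and we can list that cell first.

If the prescribed vertices lie in $A_p\cup A_{p'}$, take $\lambda$ through $p$ and $p'$, and use the cell of a line $\nu$ meeting $\lambda$ at a different point. Otherwise they lie in $A_p\cup B_\nu$ for some $p\notin\nu$. Then take any $\lambda$ through $p$, and use the cell of $\nu$.
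\end{proof}

Form the \emph{core} $G$ from disjoint graphs $P(b_1),\dots,P(b_t)$ by adding all links between different ones. For each list of lines $x=(x_1,\dots,x_t)$, let $C_x$ be the union of the cliques $K_{x_s}\subset P(b_s)$. It has size $\omega=tq^2c+\sum_sb_s$. By Claim \ref{plane}, the sets $C_x$ are the only near-cliques of $G$ with at least $\omega$ members, and a clique of $G$ disjoint from some $C_x$ has at most $3at$ members.

\begin{claim}\label{cells}
For all large $t$, we can choose $b_1,\dots,b_t$ and an integer $d$ with
\begin{equation}\label{d}
\omega-1\le\gamma(d-1)<\omega,\qquad 3at+3\le d\le\omega-2,
\end{equation}
and cliques $Z_{x,1},\dots,Z_{x,k}$ partitioning $G\setminus C_x$ for each $x$, such that:
\begin{itemize}
\item[(i)] $|Z_{x,r}\cap C_{x'}|\ge3$ whenever $x'\ne x$;
\item[(ii)] every link of $G$ lies in some $Z_{x,r}$.
\end{itemize}
\end{claim}

\begin{proof}[\bf Proof of Claim \ref{cells}]
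As the $b_s$ vary, $\omega$ takes every integer value in an interval of length $t(a-3)$. Successive values of $\lfloor\gamma(d-1)\rfloor+1$ differ by at most $\gamma+1$. So for large $t$ we can make $\omega$ equal to one of them, which is the first part of \eqref{d}. Then
\[
\gamma(d-1)\ge tq^2c\ge t(q-1)a\ge4\gamma at,
\]
so $d\ge3at+3$. Also $d<\omega/\gamma+1\le\omega-2$ for large $t$, because $\gamma>1$.

Each link of $G$ involves at most two of the graphs $P(b_s)$. By Claim \ref{plane}(iii), there are at least $(k+1)^{t-2}$ lists $x$ for which $x_s$-divisions can be chosen with both ends of the link in first cells. Since $G$ has $O(t^2)$ links, for large $t$ we can assign a different such list to each link. Use the corresponding divisions for the assigned lists, and arbitrary divisions for all other lists. Let $Z_{x,r}$ be the union of the $r$th cells of the $t$ divisions used for $x$. This gives (ii).

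If $x'_s\ne x_s$, then the cell of $Z_{x,r}$ in $P(b_s)$ meets $A_p$ for four points $p\in x_s$. At most one of them is on $x'_s$, which gives (i).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{cc}]
Suppose that $\gamma<1$. A largest clique defeats any country outside it. If there is no such country, then the network is complete and any $n-1$ countries defeat the remaining one. So S1 always fails.

Suppose that $\gamma=1$. Arrange sixteen countries in a $4\times4$ array, and link those in the same row or column. A near-clique with at least four members is a row or a column. If it avoids $i$, then it misses the row or the column of $i$, leaving a defense of size four. A set of at most three countries leaves a defense of size at least three. So (A$'$) holds. If $i$ drops a link in its row, then any other row defeats it by four to three, and likewise for columns. So S3 holds. The same argument applies to disjoint unions of such arrays.

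Now suppose that $\gamma>1$, and take $G$ and $d$ from Claim \ref{cells}. Enlarge each $Z_{x,r}$ to a clique $D_{x,r}$ of size $d$ by adding its own new \emph{auxiliary} vertices, which have no other links. Call the result the block. Every vertex of the block lies in some $D_{x,r}$, and every clique lies in $G$ or in some $D_{x,r}$. A near-clique containing an auxiliary vertex has at most $d+1<\omega$ members. So the sets $C_x$ are still the only near-cliques with at least $\omega$ members.

Take one copy of the block for each element $z$ of
\[
\prod_{v\in G}\mathbb Z_{d-1}\ \times\prod_{u\text{ auxiliary}}\mathbb Z_2 .
\]
Identify each auxiliary vertex $u$ in copy $z$ with $u$ in copy $z+\mathbf e_u$. For each core vertex $v$ and each $z$, link to one another the $d-1$ versions of $v$ in the copies $z+h\mathbf e_v$, $h\in\mathbb Z_{d-1}$. Call this clique a \emph{reserve}. This defines the network $g$.

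Refer to the copies and the reserves as \emph{pieces}. Each country lies in exactly two pieces, and two pieces share at most one country. Moreover, no three pieces meet pairwise. Indeed, reserves are disjoint, the copies meeting a given reserve are disjoint, and two copies meet only when their indices differ in a single $\mathbb Z_2$ coordinate. It follows that every triangle, and hence every clique, lies in one piece. So does every near-clique with at least four members, since two of its members are linked to each other and to all the rest.

We check (A$'$). Every country is in a clique of size $d\ge6$, which disposes of the case $|Q|\le3$. Otherwise $Q$ lies in one piece, so $|Q|\le\omega$, and $Q$ is disjoint from at least one of the two pieces containing $i$. By \eqref{d}, a defense of size $d$ always suffices, and a defense of size $d-1$ suffices unless $Q$ is a copy of some $C_x$.

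If $Q$ misses a copy containing $i$, then any $D_{x,r}$ through $i$ in that copy defends it. Otherwise $i$ is a core country, and $Q$ meets its copy and misses its reserve. The reserve suffices unless $Q$ is a copy of some $C_x$. In that event $Q$ consists of core countries, each of which is in only one copy, so $Q$ lies in the copy of $i$. Then $i$ is defended by the clique $D_{x,r}$ that contains it.

We check S3 for a country $i$ that drops its link to $j$. There are three cases.
\begin{itemize}
\item \emph{$i$ is auxiliary.} Its allies lie in two copies of some $D_{x,r}$, one of which contains $j$. In the other copy of the block, attack with $C_{x'}$ for some $x'\ne x$. Both cliques lose a member, so every defense has size at most $d-1<\omega/\gamma$.
\item \emph{$i$ is a core country and $j$ is in its copy.} Some $D_{x,r}$ contains both, by Claim \ref{cells}(ii) if $j$ is in the core and by construction otherwise. Attack with $C_x$. The clique $D_{x,r}$ loses $j$. Any other $D_{x',r'}$ through $i$ has $x'\ne x$, and so meets $C_x$. A defense within $G$ has at most $3at$ members, and the reserve has $d-1$. Again every defense has size at most $d-1<\omega/\gamma$.
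\item \emph{$i$ is a core country and $j$ is in its reserve.} Choose $x$ with $i\in C_x$, and attack with $C_x\setminus\{i\}$. Every $D_{x',r}$ through $i$ has $x'\ne x$, and so loses at least two members by Claim \ref{cells}(i). A defense within $G$ has at most $3at+1$ members, and the reserve loses $j$. So every defense has size at most $d-2$, while $\omega-1>\gamma(d-1)-1\ge\gamma(d-2)$.
\end{itemize}
Thus $g$ is CC-war-stable. Increasing $t$ gives infinitely many $n$.
\end{proof}

\end{document}
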